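# Minimal Data Rates for Nonlinear Cooperative Output Regulation: When Slow Convergence Beats the Lyapunov Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much information a sensor must send to its controller in nonlinear cooperative output regulation (COR). The followers are known, smooth, globally Lipschitz, noise-free systems in normal form. Their input delays and sampling periods are known and arbitrary, and the leader is quasi-periodic. Linearization predicts that the least data rate is the sum of the positive Lyapunov exponents along the reference. We show that this prediction can fail.

First, the least rate for asymptotic regulation of the state is the largest partial sum of exponents that ends at a *dominated* index. This is proved for all followers of order at most two, all Lur'e followers, and an open dense class in every order. Second, for almost every leader phase, exponential regulation still requires the full Lyapunov sum. Finally, we locate the transition for second-order followers and two-frequency leaders. For almost every stiffness, frequency ratio and phase, an error $O(t^{-\beta})$ costs the first rate if $\beta<1$ and the Lyapunov sum if $\beta>1$. In examples, the first rate is zero and the second is positive.

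## I. Introduction

In the COR problem, a group of followers must track a leader that only some of them can observe [2]. Communication is usually the scarce resource. Periodic event-triggered mechanisms save it by sampling periodically and transmitting only when necessary [3]. Long input delays can be handled by predictor feedback [4].

Zheng, Ahn, Jiang, Yan and Shi [1] combined these tools for globally Lipschitz followers. They also placed an event trigger between each sensor and its controller, and obtained exponential regulation under fast enough sampling. Their savings are shown by simulation. This leaves open how little the sensor can send, and whether exponential convergence has a price.

For linear plants, data-rate theorems answer such questions [5], also under event triggering [6]. For nonlinear plants, the least rate equals the sum of the positive Lyapunov exponents at equilibria and periodic orbits [7], [8]. Bounds for exponential stabilization appear in [11]. For set invariance, a formula is known under uniform hyperbolicity [9], and lower bounds under partial hyperbolicity [10]. Chaos inside the target set can reduce the rate [8]. Encoded references and delayed feedforward systems were studied in [12], [13].

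These results do not determine the rate for the usual reference of output regulation, a sum of sinusoids. There are three difficulties.

1) With incommensurate frequencies, the linearization along the reference can be nonuniformly hyperbolic. Its exponents are then unstable under small perturbations.

2) A regulator may choose its path toward the reference, and that choice perturbs the linearization.

3) A required convergence speed limits these perturbations, so their effect must be quantified in both directions.

The contributions are as follows.

- We obtain an exact formula for the least rate (Theorems 1 and 2). It holds for orders one and two, for Lur'e followers, and under an open dense condition in any order. It does not depend on the delays or sampling periods.
- We design a predictor-based controller that attains this rate. It makes vanishing detours from the reference, which turn expanding errors into contracting ones without measuring them. The input still converges to the usual feedforward input.
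- For second-order followers, two-frequency leaders and almost all parameters, we prove that any saving over the Lyapunov sum disappears at the error decay $1/t$ (Theorem 3).

Lowering exponents by small rotations is an idea of Millionshchikov and Mañé, developed by Bochi and Viana [14] and by Bochi and Bonatti [15]. Those works perturb the system. Here the system is fixed, the rotations are produced through its single input, and the time they take is estimated.

*Notations.* The singular values of $M$ are $s_1(M)\ge\dots\ge s_n(M)$. Thus $\|\wedge^kM\|=s_1\cdots s_k$, which is $1$ for $k=0$. Set
$$\Psi(M)=\max_{0\le k\le n}\ln\|\wedge^kM\|,\qquad \mathsf Jy=(y,\dot y,\dots,y^{(n-1)})^{\mathsf T},\qquad a^+=\max(a,0).$$
The positive constants $C,c$ may change from line to line.

## II. Problem formulation

The leader is
$$\dot v=Sv,\qquad y_0=Fv, \tag{1}$$
where $S$ is diagonalizable with imaginary eigenvalues. We choose coordinates in which $S$ is skew-symmetric and write $w\cdot t=e^{St}w$. The orbit closure $\Omega$ of $v(0)$ is a torus. The flow on $\Omega$ is isometric, all its orbits are dense, and it has a unique invariant probability measure $\mu$.

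Let $W(\delta)$ be the least time such that every orbit segment of that length is $\delta$-dense in $\Omega$. The leader has *type* $\nu\ge1$ if $W(\delta)=O(\delta^{-\nu})$. For two basic frequencies, this holds if the continued-fraction denominators of their ratio satisfy $q_{j+1}=O(q_j^\nu)$. Hence almost every ratio gives type $\nu$ for all $\nu>1$.

The followers are the high-order systems of [1, Appendix F]:
$$Y_i^{(n_i)}=f_i(X_i)+U_i(t-D_i),\qquad X_i=\mathsf JY_i,\qquad i=1,\dots,N. \tag{2}$$
Each $f_i$ is known and $C^\infty$, with bounded gradient. Each $D_i\ge0$ is known. Inputs are measurable and locally bounded.

The graph has a spanning tree rooted at the leader. As in [1], each link has its own sampling period and carries real vectors, and a sensor may use the leader information held by its agent. From now on we fix one follower and drop $i$.

At each multiple of an arbitrary period $\mathcal T$, the sensor reads $X$ and sends its controller a finite, possibly empty, binary word. It has no other outlet. A *scheme* is any deterministic causal choice of encoders, controllers and network messages.

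The *record* at time $t$ lists the words sent so far and their times. Fix all initial data other than $X(0)$. Then the record determines the input up to time $t$. Let $\mathcal N(K,t)$ count the records produced by $X(0)\in K$. The *rate* is
$$\sup_{K\ \mathrm{compact}}\ \limsup_{t\to\infty}\frac1t\ln\mathcal N(K,t).$$
It includes the information carried by event times.

Let $r_w$ be the vector $\mathsf Jy_0$ obtained when $v(0)=w$. Write $r=r_{v(0)}$ and $\overline X=X-r$.

**Problem 1.** Find the least rate of a scheme such that $\overline X(t)\to0$ from every initial state. Determine how it depends on the required speed of convergence.

**Remark 1.** We regulate $e=Y-y_0$ together with its first $n-1$ derivatives, as the design in [1] does. If the state and input are bounded, this is equivalent to $e\to0$.

Let $A(X)$ be the Jacobian of the state equation (2), with $\|A\|\le L$ and $L\ge1$. Let $\Phi_w(t)$, with $\Phi_w(0)=I$, be the fundamental matrix of
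$$\dot\xi=A(r_w(t))\,\xi. \tag{3}$$
Denote its Lyapunov exponents for $\mu$ by $\lambda_1\ge\dots\ge\lambda_n$. Put $\Sigma_k=\lambda_1+\dots+\lambda_k$ and $\Sigma_0=0$. Unique ergodicity gives [17]
$$\ln\|\wedge^k\Phi_w(t)\|\le\Sigma_kt+o(t)\quad\text{uniformly in }w. \tag{4}$$

An index $0<k<n$ is *dominated* if
$$s_{k+1}(\Phi_w(t))\le Ce^{-ct}s_k(\Phi_w(t))\qquad\text{for all }w\in\Omega,\ t\ge0.$$
Let $\mathcal D$ consist of these indices together with $0$ and $n$. Define
$$R_{\rm dom}=\max_{k\in\mathcal D}\Sigma_k,\qquad R_{\rm lin}=\max_{0\le k\le n}\Sigma_k=\sum_j\lambda_j^+. \tag{5}$$

## III. Necessary data rate

**Theorem 1.** Consider (1)–(2), any scheme, and a set $K$ of positive outer Lebesgue measure.

(a) If $\overline X\to0$ for every $X(0)\in K$, then $\liminf_t t^{-1}\ln\mathcal N(K,t)\ge R_{\rm dom}$.

(b) For $\mu$-almost every $v(0)$, if the convergence is exponential for every $X(0)\in K$, then this lower limit is at least $R_{\rm lin}$.

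The proof uses expansion that survives all errors of a given size. Let $C_A$ be a Lipschitz constant of $A$ on a ball containing all points within distance $1$ of the reference. Let $\Phi^\Delta(T,s)$ be the transition matrix of $A(r(t))+\Delta(t)$.

We call $R$ *robust at speed* $\epsilon(t)\le1$ if the following holds for some $k\ge1$. For every large $s$, there are an $n\times k$ matrix $\iota_s$ and $k\times n$ matrices $\pi_T$, with $\|\pi_T\|\le1$, such that
$$\liminf_{T\to\infty}\frac1T\ \inf_{\|\Delta(t)\|\le C_A\epsilon(t)}\ln\big|\det\big(\pi_T\Phi^\Delta(T,s)\iota_s\big)\big|\ge R. \tag{6}$$

**Proposition 1.** Let $R$ be robust at speed $\epsilon(t)$, and let $K$ have positive outer measure. If each $X(0)\in K$ gives $|\overline X(t)|\le\epsilon(t)$ for large $t$, then $\liminf_t t^{-1}\ln\mathcal N(K,t)\ge R$.

*Proof.* See Appendix A.

**Proposition 2.** (a) If $1\le k\in\mathcal D$ and $\delta>0$, then $\Sigma_k-\delta$ is robust at some positive constant speed.

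(b) For $\mu$-almost every $v(0)$, each $\Sigma_k$ with $k\ge1$ is robust at speed $e^{-\gamma t}$ for every $\gamma>0$.

*Proof.* See Appendix B.

*Proof of Theorem 1.* Part (a) follows by letting $\delta\to0$. In (b), every initial state in $K$ eventually satisfies $|\overline X|\le e^{-t/q}$ for some integer $q$. One value of $q$ serves a subset of positive outer measure, and Propositions 1 and 2 apply to that subset. ∎

**Remark 2.** Suppose a periodic event trigger sends $b$-bit packets at no more than a fraction $\phi$ of the first $P$ sampling instants. It then produces at most $(e2^b/\phi)^{\phi P}$ records. A positive lower bound on the rate therefore gives a positive lower bound on the transmission ratio.

## IV. Control law

### A. Design of the control law

The leader sends $(S,v(0))$ once, and each follower forwards it once on each outgoing link. After a finite time, every agent knows the reference. Until its control law starts, a follower applies zero input.

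A *path* is $x=\mathsf Jy$ with $y$ smooth. It solves (2) when $U(t-D)$ equals the nominal input $u=y^{(n)}-f(x)$. Let $\Phi_x(t,s)$ be the transition matrix of $A(x(t))$. We first track a bounded path that is known in advance.

Fix $b\in(0,1)$ and define sampling instants by
$$t_{j+1}=t_j+T_j,\qquad T_j=\mathcal T\lceil t_j^b/\mathcal T\rceil,\qquad \rho_j=e^{-3LT_j}.$$
Take $t_1$ so large that $T_1\ge D+1$ and the leader data arrive before $t_1-D$. Let $\varphi_j$ be the flow map from $t_j$ to $t_{j+1}$ under $u$.

1. At $t_j$, the sensor sends a point $q_j\in\rho_{j+1}\mathbb Z^n$ nearest to the predicted error $\varphi_j(X(t_j))-x(t_{j+1})$.
2. The controller computes the solution $\mathsf J\hat y$ under $u$ that ends at $x(t_{j+1})+q_j$.
3. The plant receives $u$ on $[t_j,t_{j+1}-1]$. On the remaining unit interval it receives the nominal input of $\mathsf J(y+\chi(\hat y-y))$. Here $\chi$ is a translate of a fixed smooth cutoff, equal to $1$ near the left end and to $0$ near the right end.

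Each input can be issued $D$ time units in advance, because $T_j\ge D+1$.

**Proposition 3.** For every initial state and $j\ge2$,
$$|X(t)-x(t)|+|U(t-D)-u(t)|\le Ce^{-2LT_j}\qquad\text{on }[t_j,t_{j+1}].$$
The rate is at most $\limsup_j\Psi(\Phi_x(t_{j+1},t_j))/T_j$.

*Proof.* See Appendix C.

It remains to choose the path. For a solution $\xi$ of (3) and a solution $p$ of $\dot p=-A(r_w)^{\mathsf T}p$, set
$$I_w(p,\xi,\eta)=\int_{\mathbb R}p_n\,\xi^{\mathsf T}\nabla^2f(r_w)\,\mathsf J\eta\,dt. \tag{7}$$
The follower is *nondegenerate* if, for all nonzero $p,\xi$ with $p^{\mathsf T}\xi=0$, some $\eta\in C_c^\infty(\mathbb R)$ makes (7) nonzero. The set of phases $w$ where this fails is closed and invariant. It is therefore empty or all of $\Omega$.

**Theorem 2.** Consider (1)–(2) with any delays and sampling periods.

(a) There is a scheme of rate at most $R_{\rm lin}$ with $\overline X=O(e^{-\sqrt t})$.

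(b) Assume one of the following:

- $n\le2$;
- $f$ is of Lur'e form, that is, a function $g(Y)$ plus a linear function of $X$;
- the follower is nondegenerate.

Then the least rate in Problem 1 is $R_{\rm dom}$, and it is attained. If the leader has type $\nu$ and $0<\beta<1/\nu$, it is attained with $\overline X=O(t^{-\beta})$.

These schemes work from every initial state and for all followers simultaneously. In each, $U(t-D)-\big(y_0^{(n)}-f(r)\big)\to0$.

*Proof.* See Section IV-B.

### B. Proof of Theorem 2

We first relate the three hypotheses.

**Proposition 4.** (a) If $n\le2$ or $f$ is of Lur'e form, then either the follower is nondegenerate or $R_{\rm dom}=R_{\rm lin}$.

(b) For a fixed leader, nondegeneracy is open in $f$ for locally uniform $C^2$ convergence. It is also dense: for any $f$, the function $(1-a)f+a\sqrt{1+Y^2}$ is nondegenerate for all real $a$ outside a discrete set.

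*Proof.* See Appendix D.

An *$\epsilon$-detour* on $[0,T]$ at phase $w$ is a path $r_w+\mathsf J\eta$ with $\eta\in C_c^\infty(0,T)$ and $\|\eta\|_{C^n}\le\epsilon$. Detours on consecutive intervals can be joined without increasing $\epsilon$.

**Proposition 5.** Let the follower be nondegenerate. There are $C,c,\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$, put
$$T_*(\epsilon)=W(c\epsilon)+C\epsilon^{-1}\ln(1/\epsilon). \tag{8}$$
For every $w$, every $k\notin\mathcal D$, every $k$-plane $\mathcal E$ and every $(n-k)$-plane $\mathcal F$, some $\epsilon$-detour $x$ on $[0,T_*]$ satisfies $\Phi_x(T_*,0)\mathcal E\cap\mathcal F\ne\{0\}$.

*Proof.* See Appendix E.

**Proposition 6.** Let the follower be nondegenerate and $\delta>0$. There is $C_\delta$ such that, for all $\epsilon\le\epsilon_0$, $T\ge C_\delta T_*(\epsilon)$ and $w$, some $\epsilon$-detour satisfies
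$$\Psi(\Phi_x(T,0))\le(R_{\rm dom}+\delta)T.$$

*Proof.* See Appendix F.

Theorem 2(a) follows from Proposition 3 and (4), with $x=r$ and $b=1/2$.

For (b), the lower bound is Theorem 1(a). By Proposition 4(a) and part (a), we may assume nondegeneracy. Choose $\epsilon_j\to0$ so slowly that $T_*(\epsilon_j)/T_j\to0$. For a leader of type $\nu$, (8) allows $\epsilon_j=t_j^{-\beta}$ if we take $\beta\nu<b<1$.

For large $j$, Proposition 6 gives an $\epsilon_j$-detour on $[t_j,t_{j+1}]$ with $\Psi\le(R_{\rm dom}+o(1))T_j$. Join these detours, use $r$ on the earlier blocks, and apply Proposition 3. The rate is at most $R_{\rm dom}$. The state and input errors on block $j$ are $O(\epsilon_j+e^{-2LT_j})$. ∎

## V. The threshold for the convergence speed

Asymptotic regulation costs $R_{\rm dom}$, while exponential regulation typically costs at least $R_{\rm lin}$. We now locate the transition for second-order followers, written with a stiffness parameter $E$:
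$$\ddot Y=f(Y,\dot Y)-EY+U(t-D). \tag{9}$$
Let $R(\beta)$ be the infimum of the rates of schemes that give $\overline X=O(t^{-\beta})$ from every initial state. The implied constant may depend on that state.

**Theorem 3.** Let $f$ be smooth with bounded gradient. Let the leader have type $\nu$ for every $\nu>1$, as almost every two-frequency leader does. Then, for Lebesgue-almost every $E$ and $\mu$-almost every $v(0)$,
$$R(\beta)=\begin{cases}R_{\rm dom},&0<\beta<1,\\[2pt] R_{\rm lin}=\lambda_1^++\lambda_2^+,&\beta>1.\end{cases}$$
Both values are attained. The first line holds for every $E$ and $v(0)$. The second does not need the assumption on the type.

The proof needs one more result.

**Proposition 7.** Consider (9) with any leader (1). For almost every $E$ with $\lambda_1>\lambda_2$ and $\mu$-almost every $v(0)$, the number $\lambda_1$ is robust at speed $t^{-\beta}$ for every $\beta>1$.

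*Proof.* See Appendix G.

*Proof of Theorem 3.* Theorems 1(a) and 2 give the first line, and also $R_{\rm dom}\le R(\beta)\le R_{\rm lin}$ for all $\beta$. If $\lambda_1=\lambda_2$, these bounds coincide.

Otherwise, take $1<\beta'<\beta$. An error $O(t^{-\beta})$ is eventually below $t^{-\beta'}$, so Propositions 1 and 7 give $R(\beta)\ge\lambda_1$. Finally, $\max(R_{\rm dom},\lambda_1)=R_{\rm lin}$. ∎

## VI. Examples

*Example 1.* The followers first simulated in [1] have $n=1$ and $f(Y)=Y+0.1\sin Y$. For $y_0=a\sin t$, the least rate is
$$1+\frac{0.1}{2\pi}\int_0^{2\pi}\cos(a\sin t)\,dt.$$
For $a=1$ this is about $1.077$ nats, or $1.55$ bits, per second, whatever the delay.

*Example 2.* Let $y_0=\cos2\pi t+\cos2\pi(\omega t+\theta)$ with $\omega$ irrational. In (9), take a quadratic spring: $f=-\kappa^2Y^2/2$ for $|Y|\le3$, extended smoothly with bounded derivative. Equation (3) becomes
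$$-\ddot\xi-\kappa^2y_0(t)\,\xi=E\xi. \tag{10}$$
Here $\lambda_2=-\lambda_1$, so the index $1$ is dominated exactly when (10) has an exponential dichotomy. By Johnson's theorem [22], this happens exactly when $E$ is outside the spectrum of the operator in (10). Thus $R_{\rm dom}=0$ on the spectrum, while $R_{\rm lin}=\lambda_1$.

For suitable Diophantine $\omega$, large $\kappa$ and almost every $\theta$, this operator has exponentially decaying eigenfunctions at low energy [23]. At such an eigenvalue, $\det\Phi_w=1$ forces $\|\Phi_w(t)\|$ to grow exponentially, so $\lambda_1>0$ by (4). This follower has a positive Lyapunov exponent along its reference, yet it can be regulated at rate zero.

Such values of $E$ need not form a null set. We use the following consequence of Bjerklöv's theorem [24], which treats two-frequency potentials with a unique nondegenerate minimum. For large $\kappa$, there is a positive-measure set of $\omega$ for each of which $\lambda_1>0$ on a positive-measure part of the spectrum. For almost all these parameters and phases, Theorem 3 gives
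$$R(\beta)=0\quad(\beta<1),\qquad R(\beta)=\lambda_1>0\quad(\beta>1).$$

## VII. Conclusions

For the classes in Theorem 2, the least sensor rate in nonlinear COR is $R_{\rm dom}$. It can be zero even when linearization predicts a positive rate. For typical second-order followers with two-frequency leaders, this rate suffices for every power-law decay slower than $1/t$, and every faster one costs $R_{\rm lin}$.

Some cases remain open. For degenerate followers of order at least three, we only place the least rate between $R_{\rm dom}$ and $R_{\rm lin}$. The critical case $\beta=1$ is not decided. The controllers use exact models and delays, and no robustness to noise is claimed.

## Appendix

### A. Proof of Proposition 1

Let $K_s$ be the set of initial states in $K$ with $|\overline X(t)|\le\epsilon(t)$ for all $t\ge s$. These sets increase to $K$. Fix a large $s$ for which $K_s$ has positive outer measure.

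Fix a record at time $T$, and hence an input. Let $\varphi$ be its flow map from $s$ to $T$. Let $B$ be the compact set of states at time $s$ whose solutions stay within $\epsilon(t)$ of $r(t)$ on $[s,T]$.

For $z,z'\in B$, average $A$ over the segment between the two solutions. This gives
$$\varphi(z)-\varphi(z')=\Phi^\Delta(T,s)(z-z')$$
with $\Delta$ admissible in (6). The derivative $D\varphi(z)$ is also a matrix of this form.

Fix $\delta>0$ and let $T$ be large. On each slice $\{a\in\mathbb R^k:z_0+\iota_sa\in B\}$, the map $a\mapsto\pi_T\varphi(z_0+\iota_sa)$ is therefore injective, with absolute Jacobian at least $e^{(R-\delta)T}$. Its image lies in a unit ball. Change of variables and Fubini's theorem give $\operatorname{vol}B\le Ce^{-(R-\delta)T}$, uniformly in the record.

Pulling $B$ back to time $0$ multiplies its volume by at most $e^{nLs}$. These preimages, one for each record, cover $K_s$. Hence $\mathcal N(K,T)\ge ce^{(R-\delta)T}$. ∎

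### B. Proof of Proposition 2

*1) Dominated indices.* For $k=n$, use Liouville's formula and unique ergodicity.

For $k<n$, [16, Theorem A] gives a continuous invariant splitting $\mathbb R^n=\mathcal E_w\oplus\mathcal F_w$ with $\dim\mathcal E_w=k$. It satisfies $|\Phi_w(t)\zeta|\le Ce^{-ct}|\Phi_w(t)\xi|$ for unit vectors $\xi\in\mathcal E_w$ and $\zeta\in\mathcal F_w$.

Write $\wedge^k\mathbb R^n=\wedge^k\mathcal E_w\oplus\mathcal Z_w$, where $\mathcal Z_w$ is spanned by wedges with a factor in $\mathcal F_w$. Let $a_w(t)$ be the expansion factor on the first summand. The norm on the second is at most $Ce^{-ct}a_w(t)$. By unique ergodicity, $t^{-1}\ln a_w(t)\to\Sigma_k$ uniformly.

Choose $t_0$ so that $Ce^{-ct}\le1/4$ and $a_w(t)\ge2e^{(\Sigma_k-\delta)t}$ for $t\ge t_0$. Let $\sup\|\Delta\|$ be small. On any interval of length $t\in[t_0,2t_0]$, the map $\wedge^k\Phi^\Delta$ then preserves the cone $|z_{\mathcal Z}|\le|z_{\mathcal E}|$. In that cone it multiplies $|z_{\mathcal E}|$ by at least $a_w(t)/2$.

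Divide $[s,T]$ into such intervals. Let $\iota_s$ be an orthonormal basis of $\mathcal E$ at time $s$. Let $\pi_T$ be a fixed multiple of the projection onto $\mathcal E$ along $\mathcal F$ at time $T$, in orthonormal coordinates. This gives (6).

*2) Exponential speed.* By Oseledets' theorem, for almost every phase there is a basis of solutions with $t^{-1}\ln|\xi_j(t)|\to\lambda_j$. Let $Z(t)$ have columns $e^{-\lambda_jt}\xi_j(t)$. Then $|\det Z|=e^{o(t)}$, so $\|Z^{\pm1}\|=e^{o(t)}$.

In the coordinates $Z^{-1}\xi$, the perturbed system has matrix $\operatorname{diag}(\lambda_j)+Z^{-1}\Delta Z$. Pass to $\wedge^k$ and factor out $e^{\Sigma_k(t-s)}$. We get $\dot z=(\Gamma+\widetilde\Delta)z$, where $\Gamma\le0$ is diagonal and has entry zero at $e_1\wedge\dots\wedge e_k$.

For large $s$, every admissible $\Delta$ gives $\int_s^\infty\|\widetilde\Delta\|\le1/4$. Start from $z(s)=e_1\wedge\dots\wedge e_k$. Then $|z|\le e^{1/4}$, and this coordinate of $z$ stays above $1-e^{1/4}/4>1/2$. Thus (6) holds, with $\iota_s$ the first $k$ columns of $Z(s)$ and $\pi_T$ the first $k$ rows of $Z(T)^{-1}/\|Z(T)^{-1}\|$. ∎

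### C. Proof of Proposition 3

The quantization error is at most $\sqrt n\rho_{j+1}$. Gronwall's inequality, applied backward under $u$, gives $|X-\mathsf J\hat y|\le e^L\sqrt n\rho_{j+1}$ at time $t_{j+1}-1$. On the last unit interval, $X$ and the blended path have the same input. Hence
$$|X(t_{j+1})-x(t_{j+1})|\le e^{2L}\sqrt n\,\rho_{j+1},$$
whatever $X(t_j)$ was.

Let $j\ge2$. Since $\rho_{j+1}\le\rho_j$, both $|X-x|$ on block $j$ and $|\mathsf J(\hat y-y)|$ on its last unit interval are at most $Ce^{LT_j}\rho_j$. Also $\hat y^{(n)}-y^{(n)}=f(\mathsf J\hat y)-f(x)$. This proves both error bounds.

Write $\Phi_j=\Phi_x(t_{j+1},t_j)$. For $|z|\le C\rho_j$, the solution from $x(t_j)+z$ stays in a fixed bounded set during the block. Taylor's formula and Gronwall's inequality give
$$|\varphi_j(x(t_j)+z)-x(t_{j+1})-\Phi_jz|\le Ce^{2LT_j}|z|^2\le C\rho_j.$$
Thus $q_j$ lies in a known box with sides $C\rho_j\max(1,s_i(\Phi_j))$. This box contains at most $C(\rho_j/\rho_{j+1})^ne^{\Psi(\Phi_j)}$ grid points.

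The first message takes finitely many values on a compact set $K$. For $t_l\le t<t_{l+1}$, it follows that
$$\ln\mathcal N(K,t)\le C_K+Cl+3nLT_{l+1}+\sum_{j=2}^l\Psi(\Phi_j).$$
Since $l=o(t_l)$, $T_{l+1}=o(t_l)$ and $t_{l+1}/t_l\to1$, the rate bound follows. ∎

### D. Proof of Proposition 4

If $A(r(t))$ is constant, every gap between exponents is dominated, so $R_{\rm dom}=R_{\rm lin}$. This equality is also clear for $n=1$.

*1) Lur'e followers.* If $g''(y_0)\equiv0$, then $A(r(t))$ is constant. Otherwise $g''(y_0)\ne0$ on an interval, and (7) equals $\int p_n\xi_1g''(y_0)\eta\,dt$.

The function $\xi_1$ has isolated zeros. The adjoint equations are $\dot p_j=-p_{j-1}-(\partial_jf)p_n$, with $p_0=0$. They show that $p_n$ cannot vanish on an interval unless $p=0$. Hence some $\eta$ makes (7) nonzero. This argument covers all nonzero complex $p,\xi$.

*2) Second-order followers.* Write $f_j,f_{jk}$ for partial derivatives along the reference. If $p^{\mathsf T}\xi=0$, then $p_2$ is a constant multiple of $\xi_1/\det\Phi_w$. Integration by parts turns (7) into a multiple of $\int Q_{w\cdot t}(\xi)\,\eta/\det\Phi_w\,dt$, where
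$$Q(\xi)=(f_{11}-\dot f_{12}-f_1f_{22}+f_2f_{12})\xi_1^2-(f_{12}+\dot f_{22})\xi_1\xi_2-f_{22}\xi_2^2 .$$

Let $\mathcal Q_w$ be the span of the quadratic forms $Q_{w\cdot t}\circ\Phi_w(t)$, $t\in\mathbb R$. Its dimension is lower semicontinuous and invariant, hence constant. So $\mathcal Q_w$ depends continuously on $w$. Suppose the follower is degenerate. Then the forms in each $\mathcal Q_w$ have a common zero line, and the dimension is at most two.

- In dimension zero, $f_{22}$, $f_{12}$ and $f_{11}$ vanish in turn along the reference. Then $A(r(t))$ is constant.
- In dimension two, there is exactly one common zero line.
- In dimension one, there are one or two. Their number is constant, because the phases with a singular form constitute a closed invariant set.

In the last two cases, the zero lines form an invariant covering of $\Omega$ of degree one or two. Each component is a torus with a minimal linear flow, which is uniquely ergodic. On a component, the line therefore has a uniform exponent $a$. The quotient by the line has the uniform exponent $\lambda_1+\lambda_2-a$.

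By Oseledets' theorem $a\in\{\lambda_1,\lambda_2\}$, so $\|\Phi_w(t)\|\ge e^{\lambda_1t-o(t)}$ uniformly. Since $s_2/s_1=|\det\Phi_w|/s_1^2$, either $\lambda_1=\lambda_2$ or $1\in\mathcal D$. In both cases $R_{\rm dom}=R_{\rm lin}$.

*3) Openness and density.* By compactness of the set of normalized pairs $(p,\xi)$, finitely many functions $\eta$ witness nondegeneracy. This gives openness.

At $a=1$, part 1 and compactness give finitely many $\eta_i$ for which the bilinear forms (7), in $(p(0),\xi(0))$, have no common zero in $\mathbb{CP}^{n-1}\times\mathbb{CP}^{n-1}$. By elimination theory, having such a zero is an algebraic condition on their coefficients. These coefficients are entire functions of $a$. The condition fails at $a=1$, so it holds only on a discrete set. ∎

### E. Proof of Proposition 5

*1) Small turns are realizable.* By compactness, finitely many $\eta_i$ witness nondegeneracy at all phases. After a time shift, their supports lie in one interval $(0,\tau)$.

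For $x_a=r_w+\sum a_i\mathsf J\eta_i$ and a unit vector $z$, consider
$$a\mapsto\big[\Phi_w(\tau)^{-1}\Phi_{x_a}(\tau,0)z\big]\in\mathbb{RP}^{n-1}.$$
By variation of constants, its $a_i$-derivative at $0$, paired with $p\perp z$, is $I_w(p,z,\eta_i)$. The map is thus a submersion at $0$.

The inverse function theorem and compactness give $c_1>0$ with the following property for all small $\epsilon$. If $|z'-z|\le c_1\epsilon|z|$, then some $\epsilon$-detour on $[0,\tau]$ maps the line $\mathbb Rz$ to $\mathbb R\Phi_w(\tau)z'$.

An *$\alpha$-chain* at $w$ is a sequence of nonzero vectors with
$$z_{j+1}=\Phi_{w\cdot j\tau}(\tau)z_j',\qquad |z_j'-z_j|\le\alpha|z_j|.$$
We call $z_j\to z_j'$ a jump. Put $\alpha=c_1\epsilon/2<1$ and $\theta=\alpha^2/32$. Let $m$ be the least integer with
$$\alpha^2\theta(1+\alpha)^{(m-1)/2}\ge2.$$
Then $m=O(\epsilon^{-1}\ln(1/\epsilon))$.

**Claim.** At some phase $w^*$, every $k$-plane $\mathcal E$ and $(n-k)$-plane $\mathcal F$ admit an $\alpha$-chain with $z_0\in\mathcal E$ and $z_{2m+1}\in\mathcal F$.

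*2) Absence of chains gives local domination.* Suppose the claim is false. Fix any $w$ and a pair with no chain. Let $\mathcal E_j,\mathcal F_j$ be their unperturbed transports to time $j\tau$. The least angle between $\mathcal E_m$ and $\mathcal F_m$ exceeds $\alpha$, since otherwise one jump would suffice.

Let $P=\Phi_w(m\tau)$ and $P'=\Phi_{w\cdot m\tau}(m\tau)$. We show that
$$|P\zeta|\le\theta|P\xi|\qquad\text{for unit }\xi\in\mathcal E_0,\ \zeta\in\mathcal F_0. \tag{11}$$

Suppose not, and let $\xi_j,\zeta_j$ be the transports of a violating pair. Change the sign of $\zeta$, if needed, so that $\xi_j^{\mathsf T}\zeta_j\ge0$ for at least half of $j=1,\dots,m-1$. Jump first from $\xi$ to $\xi+\alpha\zeta$. At each such $j$, replace $\xi_j+a\zeta_j$ by $\xi_j+(1+\alpha)a\zeta_j$. This is allowed because $|\xi_j+a\zeta_j|\ge a|\zeta_j|$.

At step $m$ we have $a\ge2/(\alpha\theta)$, so $|\xi_m+a\zeta_m|\ge|\xi_m|/\alpha$. One more jump removes $\xi_m$ and lands in $\mathcal F_m$, a contradiction. The same argument proves (11) for $P'$ on $\mathcal E_m,\mathcal F_m$.

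For a matrix $M$, let $\mathcal U(M)$ be the span of its first $k$ left singular vectors. Let $\mathcal S(M)$ be the span of its last $n-k$ right singular vectors. Then
$$\operatorname{dist}(Mz,\mathcal U(M))\le s_{k+1}(M)|z|,\qquad |Mz|\ge s_k(M)\operatorname{dist}(z,\mathcal S(M)). \tag{12}$$

The min–max principle gives $s_{k+1}(P)\le\|P|_{\mathcal F_0}\|$ and $s_k(P)\ge\min\{|P\xi|:\xi\in\mathcal E_0,\ |\xi|=1\}$, and likewise for $P'$. By (11) and (12), unit vectors of $\mathcal E_m$ are within $\theta$ of $\mathcal U(P)$. Unit vectors of $\mathcal F_m$ are within $\theta$ of $\mathcal S(P')$. The dimensions agree, so both relations are symmetric. Hence, for every $w$,
$$s_{k+1}(P)\le\theta s_k(P),\qquad \angle(\mathcal U(P),\mathcal S(P'))\ge\alpha-4\theta. \tag{13}$$

*3) Local domination is global.* This step is a form of the avalanche principle [18]. Put $P_j=\Phi_{w\cdot jm\tau}(m\tau)$. If $\angle(z,\mathcal S(P_j))\ge\alpha/2$, then (12) gives
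$$|P_jz|\ge\tfrac\alpha4s_k(P_j)|z|,\qquad \angle(P_jz,\mathcal U(P_j))\le8\theta/\alpha=\alpha/4.$$
By (13), $\angle(P_jz,\mathcal S(P_{j+1}))\ge\alpha/2$. Iterating from the $k$-plane $\mathcal S(P_0)^\perp$ gives
$$s_k(P_{l-1}\cdots P_0)\ge\prod_{j<l}\tfrac\alpha4s_k(P_j).$$
The same argument for the inverses, with index $n-k$, gives
$$s_{k+1}(P_{l-1}\cdots P_0)\le\prod_{j<l}\tfrac4\alpha s_{k+1}(P_j).$$
The ratio is at most $(16\theta/\alpha^2)^l=2^{-l}$, uniformly in $w$. Thus $k\in\mathcal D$. This contradiction proves the claim.

*4) Arbitrary phases.* The leader flow is isometric and $\Phi_w(\tau)$ is Lipschitz in $w$. So an $\alpha$-chain at $w^*$ is a $2\alpha$-chain at every phase within $c\epsilon$ of $w^*$. Any orbit reaches that neighborhood within time $W(c\epsilon)$.

Follow the reference until then. Apply the claim to the transports of $\mathcal E$ and $\mathcal F$ to the two ends of the next $2m+1$ steps. Realize the chain by part 1, and follow the reference for the remaining time. ∎

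### F. Proof of Proposition 6

Call $\sigma=(\sigma_0,\dots,\sigma_n)$ *attainable* if every $\delta>0$ has a constant $C_\delta$ with the following property. For all $\epsilon\le\epsilon_0$, $T\ge C_\delta T_*(\epsilon)$ and $w$, some $\epsilon$-detour satisfies
$$\ln\|\wedge^j\Phi_x(T,0)\|\le(\sigma_j+\delta)T\qquad\text{for all }j.$$
The attainable vectors form a closed set. By (4), it contains $\Sigma=(\Sigma_0,\dots,\Sigma_n)$.

Let $\sigma$ be attainable and $k\notin\mathcal D$. We show that attainability survives replacing $\sigma_k$ by
$$\sigma_k'=\tfrac14(\sigma_{k-1}+2\sigma_k+\sigma_{k+1}). \tag{14}$$

Write $T=2T'+T_*$. On the first and last intervals of length $T'$, use detours for $\sigma$, with transition matrices $P$ and $Q$. In the middle, Proposition 5 gives a transition matrix $M$ with $M\mathcal U(P)\cap\mathcal S(Q)\ne\{0\}$.

Split $\wedge^kP=P_1+P_2$, where $P_1$ is the leading rank-one term of its singular value decomposition. Split $\wedge^kQ$ in the same way. The range of $P_1$ is $\wedge^k\mathcal U(P)$, and $Q_1$ kills every wedge with a factor in $\mathcal S(Q)$. Hence $Q_1(\wedge^kM)P_1=0$. Moreover,
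$$\|P_2\|=s_1(P)\cdots s_{k-1}(P)s_{k+1}(P)\le\big(\|\wedge^{k-1}P\|\,\|\wedge^{k+1}P\|\big)^{1/2},$$
and similarly for $Q_2$. Therefore
$$\|\wedge^k(QMP)\|\le e^{nLT_*}\big(\|\wedge^kQ\|\|P_2\|+\|Q_2\|\|\wedge^kP\|\big)\le2e^{nLT_*}e^{2(\sigma_k'+\delta)T'}.$$
For $j\ne k$, submultiplicativity gives the same bound with $\sigma_j$ in place of $\sigma_k'$. Taking $T/T_*$ large proves the assertion.

Now consider the attainable concave sequences $\sigma\le\Sigma$ that agree with $\Sigma$ on $\mathcal D$. They form a nonempty compact set, and (14) preserves it. Choose a member that minimizes $\sum_j\sigma_j$. Then $2\sigma_k=\sigma_{k-1}+\sigma_{k+1}$ for every $k\notin\mathcal D$, since otherwise (14) would lower the sum. So $\sigma$ is affine between consecutive members of $\mathcal D$, and $\max_j\sigma_j=R_{\rm dom}$. ∎

### G. Proof of Proposition 7

Averaging in $E$ to control decaying perturbations is a method from spectral theory; compare [19], [20].

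*1) Reduction.* The linearization of (9) is $\ddot\xi=(f_1-E)\xi+f_2\dot\xi$. Substituting $\xi=u\exp(\frac12\int_0^tf_2)$ gives
$$\mathcal Hu:=-\ddot u+Vu=Eu,\qquad V=f_1+\tfrac14f_2^2-\tfrac12\dot f_2 .$$
On state vectors, this substitution is a scalar factor with exponent $(\lambda_1+\lambda_2)/2$, times a bounded matrix with bounded inverse. Admissible perturbations therefore keep a bound $\varepsilon(t)=Ct^{-\beta}$. It suffices to prove that $\bar\lambda=(\lambda_1-\lambda_2)/2$ is robust for the new equation.

For almost every phase, Oseledets' theorem gives independent solutions $u_\pm$ that decay with exponent $\bar\lambda$ at $\pm\infty$. Normalize their Wronskian to $1$. Put $\mathbf u_\pm=(u_\pm,\dot u_\pm)$ and $n_\pm=|\mathbf u_\pm|$.

We show that, for almost every $(E,w)$ with $\bar\lambda>0$ and all $\beta>1$,
$$\int_1^\infty t^{-\beta}n_-n_+\,dt<\infty, \tag{15}$$
$$\iint_{1<s<t}(st)^{-\beta}n_-(s)^2n_+(t)^2\,ds\,dt<\infty. \tag{16}$$
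By Fubini's theorem, it suffices to fix $w$ and a rational $\beta$, and to treat almost every $E$ at which such solutions $u_\pm$ exist. Since $V$ is bounded, $n_\pm$ changes by a bounded factor on unit intervals, and $\int_j^{j+1}u_\pm^2$ is comparable to $n_\pm(j)^2$.

For $\operatorname{Im}z>0$, let $u_\pm^z$ be the Weyl solutions of $\mathcal Hu=zu$, which are square integrable at $\pm\infty$. Take $z=E+\mathrm i\delta$ and unit Cauchy data at $0$. Green's identity gives $\delta\int_0^\infty|u_+^z|^2\le1$. It also shows that the Wronskian of $u_+^z$ and $u_+$ at $0$ has modulus
$$\delta\Big|\int_0^\infty u_+^zu_+\Big|=O(\sqrt\delta).$$
The same holds at $-\infty$. Thus, up to normalization, $u_\pm^z\to u_\pm$ locally in $C^1$ as $\delta\downarrow0$.

*2) Proof of (15).* The Weyl functions $m_\pm=\pm\dot u_\pm^z(j)/u_\pm^z(j)$ map the upper half-plane into itself. So does
$$h_j(z)=-\frac1{m_++m_-}+\frac{m_+m_-}{m_++m_-}.$$
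Its boundary value satisfies $n_-(j)^2n_+(j)^2=1+h_j(E)^2$. The values $h_j(\mathrm i)$ are bounded in $j$, because $m_\pm(\mathrm i)$ depend continuously on the phase.

Choose $a\in(1/\beta,1)$. The positive harmonic function $\operatorname{Re}(-\mathrm ih_j)^a$ is at least $\cos(\pi a/2)|h_j|^a$. Its Poisson representation gives
$$\int|h_j(E)|^a\,\frac{dE}{1+E^2}\le C\qquad\text{uniformly in }j.$$
Hence $\sum_j(j^{-\beta}|h_j(E)|)^a<\infty$ for almost every $E$. Since $a<1$, this implies (15).

*3) Proof of (16).* We use the theorem of de Branges and Birman–Entina [21, §6.1]. It states that if $\mathcal H$ is self-adjoint and $G$ is Hilbert–Schmidt, then $G(\mathcal H-E-\mathrm i\delta)^{-1}G^*$ converges in Hilbert–Schmidt norm as $\delta\downarrow0$, for almost every $E$.

Let $\varrho(t)=t^{-\beta/2}\mathbf 1_{t\ge1}$, and choose $c$ with $\mathcal H+c\ge1$. Since $\varrho\in L^2(\mathbb R)$, the operator $\varrho(1-\partial_t^2)^{-1/2}$ is Hilbert–Schmidt. Hence so is $G=\varrho(\mathcal H+c)^{-1/2}$. Moreover,
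$$\varrho(\mathcal H-z)^{-1}\varrho=GG^*+(z+c)\,G(\mathcal H-z)^{-1}G^*.$$
For almost every $E$, the left side is therefore bounded in Hilbert–Schmidt norm as $\delta\downarrow0$.

By part 1, its kernel converges in modulus to $\varrho(s)\varrho(t)|u_-(s)u_+(t)|$ for $s<t$. Fatou's lemma gives (16) with $u_\pm$ in place of $n_\pm$. The comparisons on unit intervals then give (16).

*4) Robust growth.* Write a solution of the perturbed system as $a(t)\mathbf u_-+b(t)\mathbf u_+$, with $a(s)=1$ and $b(s)=0$. Variation of constants gives
$$|\dot a|\le\varepsilon\,(n_-n_+|a|+n_+^2|b|),\qquad |\dot b|\le\varepsilon\,(n_-^2|a|+n_-n_+|b|).$$
As long as $|a|\le2$, Gronwall's inequality and (15) give $|b(t)|\le C\int_s^t\varepsilon n_-^2$. Then $|a(t)-1|$ is at most a constant times the sum of the tails of (15) and (16) beyond $s$.

For large $s$, this bound is below $1/2$. Hence $a(T)\ge1/2$ for all $T\ge s$ and all admissible perturbations.

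Finally, $a(T)$ is the Wronskian of the solution with $\mathbf u_+(T)$. This is a linear functional of norm $n_+(T)=e^{-\bar\lambda T+o(T)}$. Take $\pi_T$ to be this functional divided by its norm, and take $\iota_s=\mathbf u_-(s)$. This gives (6) with $R=\bar\lambda$. ∎
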